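\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\ft}{\mathfrak{t}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Multi-Dimensional Scaling on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data take values in a finite group with a bi-invariant metric, a theorem of Blumstein and Kvinge attaches one eigenvalue of multi-dimensional scaling (MDS) to each irreducible representation, or ``frequency''. A continuous group has infinitely many frequencies, and one needs to know how many of them matter.

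We answer this question for every compact connected Lie group with a bi-invariant Riemannian metric. We give a formula for the MDS eigenvalues and find their exact exponent of decay. For all simple groups we find their order of magnitude. In the simply connected case the $j$th positive and the $j$th negative eigenvalue both have size $j^{-2h^\vee/(4h^\vee-5)}$, where $h^\vee$ is the dual Coxeter number. For $SU(n)$ we obtain the whole spectrum in closed form. Finally, the MDS operator is trace class exactly when the group is a product of copies of $SU(2)$ and a torus.
\end{abstract}

\section{Introduction}

Fourier analysis on groups is an established tool for data with symmetry \cite{Dia}. Blumstein and Kvinge \cite{BK} applied it to MDS. They showed that for a bi-invariant metric on a finite group, the MDS eigenvalues are rescaled coefficients in the character expansion of the squared distance. Their theorem gives no information on the size or sign of these coefficients. They computed them for two Hamming metrics and found that very few are nonzero.

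MDS has since been extended to infinite spaces. Adams, Blumstein and Kassab \cite{ABK} computed the spectrum of the circle. Kroshnin, Stepanov and Trevisan \cite{KST}, and independently Lim and M\'emoli \cite{LM}, treated spheres and products of circles, where the MDS operator is trace class. The closest work to ours is that of Ma and Stepanov \cite{MS}. They proved that the operator commutes with the Laplacian on a compact symmetric space, that it has infinitely many eigenvalues of each sign on products of spheres and real projective spaces, and that it is not trace class on $\mathbb{RP}^n$ for odd $n>1$. The only simple groups reached by these eigenvalue computations are $SU(2)=S^3$ and $SO(3)=\mathbb{RP}^3$.

Related kernels have also been studied. Baldi and Rossi \cite{BR} expand the unsquared distance on those two groups, M\'eliot \cite{Mel} expands indicators of balls in compact Lie groups, and Zhou \cite{Zhou} uses Voronoi geometry and Fourier analysis to study distance kernels on flat tori.

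Our contributions are as follows.
\begin{itemize}
\item An eigenvalue formula and the exact decay exponent for every compact connected Lie group (Theorem \ref{thm-main}), with a classification of the trace class cases (Corollary \ref{cor-trace}).
\item The order of the positive and negative eigenvalues, logarithms included, for every compact simple Lie group (Theorem \ref{thm-simple}).
\item A closed formula for every MDS eigenvalue of $SU(n)$ (Theorem \ref{thm-sun}).
\end{itemize}

Section \ref{sect-mds} recalls MDS on a compact space. Section \ref{sect-groups} states and proves the main theorem, and Section \ref{sect-geodesic} evaluates it on simple groups. Sections \ref{sect-examples} and \ref{sect-conclusion} contain examples and closing remarks.

\section{Multidimensional Scaling}
\label{sect-mds}

Let $(X,d)$ be a compact metric space with a probability measure. The non-centered MDS operator on $L^2(X)$ is
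\[
M\phi(x)=-\frac12\int_X d^2(x,y)\phi(y)\,dy .
\]
It is self-adjoint and Hilbert--Schmidt. After centering, it describes the limit of MDS on large samples \cite{KST}. On a group with an invariant metric and Haar measure, centering only replaces the eigenvalue of the constant functions by zero. This affects none of our asymptotic statements, so we work with $M$.

List the eigenvalues with multiplicity, $|\lambda_1|\geq|\lambda_2|\geq\cdots$, and let $\phi_j$ be orthonormal eigenfunctions. Classical MDS assigns to $x$ the coordinates $\sqrt{\lambda_j}\,\phi_j(x)$ for $\lambda_j>0$. The pseudo-Euclidean version keeps both signs, and its \emph{strain} with $k$ coordinates is $\sum_{j>k}\lambda_j^2$. We count the significant coordinates by
\[
N_\pm(s)=\#\{j:\pm\lambda_j>1/s\},\qquad N=N_++N_- .
\]
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. The constants may depend on the group, the metric, and fixed cutoff functions.

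\section{MDS on compact groups}
\label{sect-groups}

Let $G$ be a compact group with Haar probability measure and a continuous bi-invariant metric $d$. Then $M$ is convolution with the class function $\mu(g)=-\frac12d^2(g,e)$. An irreducible representation $\gamma$ has character $\chi_\gamma$ and dimension $d_\gamma$. By the \emph{Riemannian case} we mean that $G$ is a connected Lie group of positive dimension and $d$ is the geodesic distance of a bi-invariant Riemannian metric. The notation below refers to this case.

\subsection{Representations and Characters}

We use standard Lie theory from \cite{BtD,Bou}. Write a maximal torus as $T=\ft/\Lambda$, with $\Lambda$ the kernel of the exponential map. Its characters are $e_\xi(x)=e^{2\pi i\langle\xi,x\rangle}$ for $\xi$ in the dual lattice $\Lambda^*$. The roots $\alpha$ lie in $\Lambda^*$, and the coroots $\alpha^\vee=2\alpha/|\alpha|^2$ lie in $\Lambda$. Let $W$ be the Weyl group, $\rho$ the half sum of the positive roots, and $\delta=\prod_{\alpha>0}(1-e_{-\alpha})$. We identify $\gamma$ with its highest weight. For a class function $\phi$, Weyl's formulas read
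\begin{equation}\label{eq-weyl}
\int_G\phi=\frac1{|W|}\int_T\phi\,|\delta|^2,\qquad
\delta\chi_\gamma=\sum_{w\in W}\sgn(w)e_{w(\gamma+\rho)-\rho},\qquad
d_\gamma=\prod_{\alpha>0}\frac{\langle\alpha,\gamma+\rho\rangle}{\langle\alpha,\rho\rangle}.
\end{equation}
Geodesics from $e$ are one-parameter subgroups. Each can be conjugated into $T$, and conjugate elements of $T$ are related by $W$. Therefore
\[
\mu(\exp x)=-\tfrac12\operatorname{dist}(x,\Lambda)^2\qquad(x\in\ft).
\]
We regard $\mu$ and $F:=\delta\mu$ as functions on $T$, or as periodic functions on $\ft$.

\subsection{Voronoi Faces and the Main Theorem}

Let $P(x)$ be the set of points of $\Lambda$ nearest to $x$. Each value $P_Q$ of this map defines a \emph{face} $Q=\{x:P(x)\supseteq P_Q\}$ of the Voronoi tiling, with relative interior $Q^\circ=\{x:P(x)=P_Q\}$. There are finitely many faces modulo $\Lambda$. The Voronoi cell $V$ corresponds to $\{0\}$, and its facets $V_v$ correspond to pairs $\{0,v\}$.

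The normal space of $Q$ is $U_Q=\spn(P_Q-P_Q)$. Let $\Phi_Q\subset U_Q$ be the set of positive roots that take a constant integer value on $Q$. Call $x\in Q^\circ$ \emph{generic} if no other positive root is an integer at $x$. Such points are dense in $Q$. Define
\[
m_Q=\dim U_Q,\qquad \nu_Q=|\Phi_Q|,\qquad \ell_Q=\#\{\alpha>0:\alpha\not\perp U_Q\},
\]
\[
E_Q=m_Q+2\ell_Q,\qquad A_Q=m_Q+\nu_Q+\ell_Q+1,\qquad p_Q=E_Q/A_Q .
\]
We drop the subscript from $U,m,\nu,\ell,E,A$ when $Q$ is clear. Since $\nu\leq\ell$, we have $\frac12\leq p_Q<2$ whenever $m\geq1$. We call $Q$ \emph{simplicial} if $m\geq1$, $|P_Q|=m+1$ and $\nu=0$.

Fix $v_0\in P_Q$ and put
\[
h_Q(y)=\max_{v\in P_Q}\langle v-v_0,y\rangle,\qquad u_Q(y)=h_Q(y)\prod_{\alpha\in\Phi_Q}\langle\alpha,y\rangle .
\]
These depend only on the projection of $y$ to $U_Q$, and we also view them as functions on $U_Q$. For $x_0\in Q^\circ$ and small $y$ we have $\mu(x_0+y)=-\frac12|x_0+y-v_0|^2+h_Q(y)$. Hence
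\begin{equation}\label{eq-local}
F(x_0+y)=\beta(y)u_Q(y)+\text{a smooth function},
\end{equation}
where $\beta(y)=\delta(x_0+y)/\prod_{\alpha\in\Phi_Q}\langle\alpha,y\rangle$ is smooth. If $x_0$ is generic, then $\beta(0)\neq0$.

The next lemma is a form of the classical fact that polyhedral cones have rational Fourier transforms, as used by Brion \cite{Bri}.

\begin{lemma}\label{lem-cone}
Let $m\geq1$. There are finitely many nonzero $a_i\in U$ and a rational function $r_Q$ on $U$, homogeneous of degree $-(m+\nu+1)$ and regular off the hyperplanes $a_i^\perp$, with the following properties. If $\psi\in C_c^\infty(U)$ equals $1$ near $0$, then for every $k$,
\begin{equation}\label{eq-cone}
\widehat{\psi u_Q}(\zeta)=r_Q(\zeta)+O(\Delta(\zeta)^{-k})\qquad\text{when }\Delta(\zeta):=\min_i|\langle a_i,\zeta\rangle|\geq1 .
\end{equation}
The distribution $\widehat{u_Q}$ equals $r_Q$ off the hyperplanes. If $Q$ is a facet or is simplicial, then $r_Q\neq0$.
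\end{lemma}

\begin{proof}
Divide $U$ into simplicial cones on which $h_Q$ is linear, and let the $a_i$ span their edges. On each cone $u_Q$ is a homogeneous polynomial of degree $\nu+1$. Integrate by parts $k>\nu+1$ times along each edge direction. The terms evaluated at the vertex add up to $r_Q$. Every other term is a bounded quantity times some $\langle a_i,\zeta\rangle^{-k}$. This proves \eqref{eq-cone}. The transform of $\psi(\cdot/R)u_Q$ is $R^{m+\nu+1}\widehat{\psi u_Q}(R\zeta)$, and letting $R\to\infty$ identifies $\widehat{u_Q}$ off the hyperplanes.

For a facet, $u_Q$ is a polynomial plus a nonzero multiple of $y^{\nu+1}1_{y>0}$, so $r_Q\neq0$. For a simplicial face, write $P_Q-v_0=\{0,v_1,\dots,v_m\}$, $y_i=\langle v_i,y\rangle$ and $\zeta=\sum\zeta_iv_i$. Then $u_Q=\max(0,y_1,\dots,y_m)$, and $1-\sum_i\partial_iu_Q$ is the indicator of the negative orthant. Consequently
\begin{equation}\label{eq-simplex}
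r_Q(\zeta)=\frac{C}{\zeta_1\cdots\zeta_m(\zeta_1+\dots+\zeta_m)},\qquad C\neq0 .
\end{equation}
Here the cones of linearity are already simplicial, and the $\langle a_i,\zeta\rangle$ are, up to sign, the factors of the denominator.
\end{proof}

Changing $v_0$ adds a polynomial to $u_Q$ and does not change $r_Q$. Call $Q$ \emph{essential} if $m_Q\geq1$ and $r_Q\neq0$. Set
\[
p=\max\{p_Q:Q\text{ essential}\}.
\]
An essential face with $p_Q=p$ is \emph{extremal}. Let $b+1$ be the largest number of extremal faces in a chain under inclusion.

\begin{theorem}\label{thm-main}
Let $d$ be a continuous bi-invariant metric on a compact group $G$.
\begin{itemize}
\item[i.] We have $\mu=\sum_\gamma\sigma_\gamma\chi_\gamma$ in $L^2(G)$, with $\sigma_\gamma$ real. On the $d_\gamma^2$-dimensional space of matrix coefficients of $\gamma$, the operator $M$ acts by $\lambda_\gamma=\sigma_\gamma/d_\gamma$.
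\end{itemize}
In the Riemannian case the following also hold.
\begin{itemize}
\item[ii.] For nontrivial $\gamma$,
\[
\sigma_\gamma=\sum_{w\in W}\sgn(w)\,c(\gamma+\rho-w\rho),\qquad
c(\xi)=-\frac1{8\pi^2|\xi|^2\operatorname{vol}V}\sum_{V_v}|v|\int_{V_v}e_{-\xi}.
\]
\item[iii.] For some $C$ and all large $s$,
\[
s^p(\log s)^{-C}\lesssim N_\pm(s)\lesssim s^p(\log s)^b .
\]
For either sign, $\sum_{\pm\lambda_j>0}|\lambda_j|^q$ converges if and only if $q>p$.
\item[iv.] Suppose that $b=0$, or that some chain of $b+1$ extremal faces has a simplicial smallest member. Then $N_\pm(s)\asymp s^p(\log s)^b$ for large $s$.
\end{itemize}
\end{theorem}

For finite $G$, part i is the theorem of \cite{BK}, whose extra factor $|G|$ comes from using counting measure. Its extension to compact groups is standard (see \cite{BR,Mel}). Part ii combines Weyl's formulas with the usual divergence theorem method for polytopes. The main work lies in parts iii and iv. We show in Section \ref{sect-geodesic} that part iv applies to every simple group.

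\begin{corollary}\label{cor-trace}
In the Riemannian case, $M$ is trace class if and only if $G\cong SU(2)^j\times(S^1)^k$ for some $j,k\geq0$. For every other $G$, the classical MDS coordinates fail to be square summable at every point.
\end{corollary}

\begin{proof}
By part iii, $M$ is trace class exactly when $p<1$, that is, when $\ell=\nu$ for all essential faces. For the listed groups, $\Lambda$ is an orthogonal sum of the lattices $\Z\alpha^\vee$ and a lattice orthogonal to all roots. Its faces are products, and all have $\ell=\nu$.

Conversely, suppose $\ell=\nu$ for every facet $V_v$. Here $\nu\leq1$. If $\ell=0$, then $v$ is orthogonal to all roots. If $\ell=1$, then $v$ is parallel to a positive root $\alpha$ orthogonal to all other positive roots. Moreover $\langle\alpha,v/2\rangle\in\Z$, so $v\in\Z\alpha^\vee$. The facet vectors generate $\Lambda$, so the lattice and roots are those of a listed group.

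Finally, each eigenspace is translation invariant. Hence $\sum_{\lambda_j>0}\lambda_j|\phi_j(g)|^2=\sum_{\lambda_j>0}\lambda_j$ for every $g$, and this diverges when $p\geq1$.
\end{proof}

\subsection{The Eigenvalue Formula}

Part i follows from the Peter--Weyl theorem, since convolution with $d_\gamma\chi_\gamma$ is the projection onto the matrix coefficients of $\gamma$. The coefficients are real because $\mu$ is real and $\mu(g^{-1})=\mu(g)$.

For part ii, apply Green's identity on $V$ to $|x|^2$ and $e_{-\xi}$, where $0\neq\xi\in\Lambda^*$. The Laplacian of $|x|^2$ is constant and $\int_Ve_{-\xi}=0$. The boundary terms $|x|^2\partial_ne_{-\xi}$ cancel between opposite facets, and $\partial_n|x|^2=|v|$ on $V_v$. Thus
\[
4\pi^2|\xi|^2\int_V|x|^2e_{-\xi}=\sum_{V_v}|v|\int_{V_v}e_{-\xi},
\]
which says that $c(\xi)$ is the Fourier coefficient $\hat\mu(\xi)$ on $T$. By \eqref{eq-weyl} for the trivial representation, $\hat F(\xi)=\sum_w\sgn(w)\hat\mu(\xi+\rho-w\rho)$. This is a $W$-alternating function of $\xi+\rho$, so \eqref{eq-weyl} gives $\sigma_\gamma=\hat F(\gamma)$. For $\gamma\neq0$ no argument $\gamma+\rho-w\rho$ vanishes, and part ii follows.

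We now transfer the counting problem to $T$. Put $\Pi(\xi)=\prod_{\alpha>0}(1+|\langle\alpha,\xi\rangle|)$, so that $\Pi(\xi+\eta)\leq\Pi(\xi)\Pi(\eta)$. For $u\in L^2(T)$ define
\[
\cN(u)=\sum_{\xi\in\Lambda^*}\min\big(|\hat u(\xi)|^2,\ \Pi(\xi)^{7/4}|\hat u(\xi)|^{1/4}\big).
\]
If $\xi+\rho$ is orthogonal to a root, then $\hat F(\xi)=0$. Otherwise $\xi+\rho=w(\gamma+\rho)$ for unique $w$ and $\gamma$, and then $|\hat F(\xi)|=|\sigma_\gamma|$ and $\Pi(\xi)\asymp d_\gamma$. Therefore
\begin{equation}\label{eq-transfer}
\cN(sF)\asymp\sum_j\Theta(s|\lambda_j|),\qquad\Theta(x)=\min(x^2,x^{1/4}).
\end{equation}
The right side is a smoothed version of $N(s)$. The exponent $1/4$ is chosen only because it is smaller than $p$.

\subsection{The Upper Bound}

We use a version of Peetre's $K$-functional \cite{BL}, together with dyadic approximation in the spirit of Birman and Solomyak \cite{BS}. Let $Y_T(f)=\sum_\xi\Pi(\xi)^{7/4}|\hat f(\xi)|^{1/4}$. Minimizing one coefficient at a time gives
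\begin{equation}\label{eq-K}
\cN(u)\asymp\inf_{f\in L^2(T)}\big(\|u-f\|_2^2+Y_T(f)\big).
\end{equation}
The functional $Y_T$ is subadditive, submultiplicative, and finite on smooth functions. So for a fixed smooth $\phi$,
\begin{equation}\label{eq-module}
\cN(u+u')\lesssim\cN(u)+\cN(u'),\qquad\cN(\phi u)\lesssim\cN(u),\qquad\cN(s\phi)\lesssim s^{1/4}.
\end{equation}

We need an analogue on each subspace $U\subseteq\ft$. For $f\in C_c^\infty(U)$ and $u\in L^2(U)$, set
\[
f^\sharp(\zeta)=\sup_{\eta\in U,\,|\eta|\leq1}|\hat f(\zeta+\eta)|,\qquad
Y_U(f)=\int_U\Pi^{7/4}(f^\sharp)^{1/4},\qquad
K_U(u)=\inf_{f\in C_c^\infty(U)}\big(\|u-f\|_2^2+Y_U(f)\big).
\]
The functional $Y_U$ is finite, subadditive and translation invariant. It has two further properties.
\begin{itemize}
\item[(a)] $Y_U(\psi f)\lesssim Y_U(f)$ for fixed $\psi\in C_c^\infty(U)$. Indeed, cover $U$ by unit balls centered at the points $k$ of a lattice. From $\widehat{\psi f}=\hat\psi*\hat f$ we get $(\psi f)^\sharp(\zeta)\leq\sum_kC_kf^\sharp(\zeta-k)$ with $C_k$ rapidly decreasing, and $\sum_kC_k^{1/4}\Pi(k)^{7/4}<\infty$.
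\item[(b)] If $U=U'\oplus U''$ orthogonally, then $Y_U(f\otimes\psi)\leq Y_{U'}(f)Y_{U''}(\psi)$, because $(f\otimes\psi)^\sharp\leq f^\sharp\otimes\psi^\sharp$.
\end{itemize}

Let $\omega(s)\gtrsim s^{1/4}$. Say that a continuous function $u$ on $U$ \emph{has order $\omega$ at $y$} if $K_U(s\psi u)\lesssim\omega(s)$ for $s\geq1$, for some $\psi\in C_c^\infty(U)$ equal to $1$ near $y$. Smooth functions have this property. By (a) it is local and is preserved by multiplication by smooth functions. It is also preserved by sums and translations, and by (b) under pullback along an orthogonal projection. If it holds at every point of a compactly supported $u$, then a partition of unity gives $K_U(su)\lesssim\omega(s)$.

Choose $p'\in(\frac14,p)$ larger than every $p_Q$ that is less than $p$. Put
\[
\omega_0(s)=s^{p'},\qquad\omega_t(s)=s^p(\log2s)^{t-1}\quad(t\geq1).
\]
Let $t(Q)\leq b+1$ be the largest size of a chain of extremal faces that all contain $Q$, with $Q$ itself allowed.

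\begin{lemma}\label{lem-upper}
The function $u_Q$ on $U_Q$ has order $\omega_{t(Q)}$ at $0$.
\end{lemma}

\begin{proof}
We induct on $m$. If $m=0$, then $u_Q=0$. Otherwise let $t=\max_{Q'\supsetneq Q}t(Q')$. Then $t(Q)=t+1$ if $Q$ is extremal, and $t(Q)=t$ if it is not.

\emph{Points other than the origin.} Let $0\neq y_0\in U$. The points of $P_Q$ maximizing $\langle\cdot,y_0\rangle$ form the set $P(x_0+\varepsilon y_0)$, for $x_0\in Q^\circ$ and small $\varepsilon>0$. This set defines a face $Q'\supsetneq Q$ with $y_0\perp U_{Q'}$ and $\Phi_{Q'}\subseteq\Phi_Q$. For small $y$, the difference $h_Q(y_0+y)-h_{Q'}(y)$ is affine. Hence $u_Q(y_0+y)$ is a polynomial multiple of $u_{Q'}(y)$ plus a polynomial. By induction, $u_Q$ has order $\omega_t$ at $y_0$.

\emph{The origin, when $Q$ is not essential.} The distribution $\widehat{u_Q}$ is tempered, so it has finite order, and it is supported in $\bigcup a_i^\perp$. A distribution of finite order is annihilated by a smooth function vanishing to sufficiently high order on its support \cite[Theorem 2.3.3]{Hor}. Thus $\prod_i(e_{a_i}-1)^k\,\widehat{u_Q}=0$ for large $k$. Equivalently,
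\[
\prod_i(\tau_{a_i}-1)^ku_Q=0,\qquad\text{where }\tau_au(y)=u(y+a).
\]
We may choose the signs of the $a_i$ so that they lie in one open half-space. Expanding the product then writes $u_Q$ as a finite linear combination of its translates by nonzero vectors. Each of these has order $\omega_t$ at $0$, so $u_Q$ does too.

\emph{The origin, when $Q$ is essential.} Take $\psi\in C_c^\infty(U)$ equal to $1$ near $0$, and let $g=(\psi-\psi(2\,\cdot))u_Q$. Its support avoids $0$, so $K_U(sg)\lesssim\omega_t(s)$ for $s\geq1$. For $j\geq0$ define
\[
S_jf(y)=2^{j(m+\ell)}f(2^jy),\qquad s_j=2^{-jA}s .
\]
Homogeneity gives $s\psi u_Q=\sum_{j\geq0}S_j(s_jg)$. On $U$ we have $(S_jf)^\sharp(2^j\zeta)\leq2^{j\ell}f^\sharp(\zeta)$ and $\Pi(2^j\zeta)\leq2^{j\ell}\Pi(\zeta)$. Hence
\[
\|S_jf\|_2^2=2^{jE}\|f\|_2^2,\qquad Y_U(S_jf)\leq2^{jE}Y_U(f),\qquad 2^{jE}=(s/s_j)^{p_Q}.
\]
When $s_j\geq1$, choose $f_j$ with $\|s_jg-f_j\|_2^2+Y_U(f_j)\lesssim\omega_t(s_j)$. By (a), we may take all the $f_j$ supported in one fixed annulus containing the support of $g$. When $s_j<1$, put $f_j=0$. The supports of the errors $S_j(s_jg-f_j)$ have bounded overlap. Using $\sum_jS_jf_j$ as the approximation, we obtain
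\[
K_U(s\psi u_Q)\lesssim s^{p_Q}\Big(\sum_{s_j\geq1}s_j^{-p_Q}\omega_t(s_j)+\sum_{s_j<1}s_j^{2-p_Q}\Big).
\]
The second sum is bounded. If $p_Q<p$, then $p_Q<p'$, the first sum is bounded by a constant times its term $j=0$, and the total is $O(\omega_t(s))$. If $p_Q=p$, the first sum is $O((\log2s)^t)$, and the total is $O(\omega_{t+1}(s))$.
\end{proof}

By \eqref{eq-local} and the lemma, $F$ has order $\omega_{b+1}$ at every point of $\ft$. Choose $\psi\in C_c^\infty(\ft)$ whose $\Lambda$-translates sum to $1$. By (a), there are functions $f_s$ supported in a fixed compact set with $\|s\psi F-f_s\|_2^2+Y_\ft(f_s)\lesssim\omega_{b+1}(s)$. On functions with this support, periodization is bounded in $L^2$. The periodization of $f_s$ has Fourier coefficients $\hat f_s(\xi)/\operatorname{vol}V$. Integrating over small disjoint balls about the points of $\Lambda^*$ shows that its $Y_T$ is $O(Y_\ft(f_s))$. Now \eqref{eq-K} gives
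\begin{equation}\label{eq-upper}
\cN(sF)\lesssim s^p(\log2s)^b\qquad(s\geq1).
\end{equation}

\subsection{The Lower Bound}

Let $Q$ be extremal and let $x_0\in Q^\circ$ be generic. Take $\psi\in C_c^\infty(U)$ equal to $1$ near $0$, and a nonzero $\psi'\geq0$ in $C_c^\infty(U^\perp)$, both supported close to $0$. (If $U=\ft$, omit $\psi'$.) Define a function on $T$, supported near $x_0$, by
\[
F_Q(x_0+y+z)=\psi(y)u_Q(y)\psi'(z)\qquad(y\in U,\ z\in U^\perp).
\]
Since $\beta(0)\neq0$ in \eqref{eq-local}, $F_Q$ is a smooth multiple of $F$ plus a smooth function. By \eqref{eq-module},
\[
\cN(sF_Q)\lesssim\cN(sF)+s^{1/4}.
\]
So it suffices to bound $\cN(sF_Q)$ from below.

Let $R_0$ be the covering radius of $\Lambda^*$. Consider the points $\zeta+\eta\in\Lambda^*$ with $\zeta\in U$, $\eta\in U^\perp$ and $|\eta|\leq R_0$. If the support of $\psi'$ is small enough, they satisfy $|\hat F_Q(\zeta+\eta)|\asymp|\widehat{\psi u_Q}(\zeta)|$ and $\Pi(\zeta+\eta)\asymp\Pi(\zeta)$. Let $B\subset U$ be a box, in fixed linear coordinates, whose sides are all long. Every point of $U$ is within $R_0$ of $\Lambda^*$, so $\gtrsim\operatorname{vol}B$ of these lattice points have $\zeta\in B$. Consequently, for a number $L$,
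\begin{equation}\label{eq-box}
\text{if }\ \Pi\asymp s|\widehat{\psi u_Q}|\asymp L\ \text{ on }B,\quad\text{then $B$ contributes }\gtrsim L^2\operatorname{vol}B\text{ to }\cN(sF_Q).
\end{equation}

Fix a small closed box $B_0\subset U$ that avoids the hyperplanes $a_i^\perp$, the zeros of $r_Q$, and the hyperplanes $\alpha^\perp$ for $\alpha\not\perp U$. Take $B=RB_0$ with $R=s^{1/A}$. By \eqref{eq-cone}, the condition in \eqref{eq-box} holds with $L=R^\ell$ for large $s$. Hence
\begin{equation}\label{eq-lower}
\cN(sF)\gtrsim R^{m+2\ell}=s^p .
\end{equation}

Now suppose that $Q$ is simplicial and is the smallest member of a chain of $b+1$ extremal faces. After a lattice translation, the chain corresponds to sets $\{0,v_1,\dots,v_i\}$ for $i\in I$, where $|I|=b+1$ and $\max I=m$. These faces all have $\nu=0$. Denote their other invariants by $\ell_i$, $E_i=i+2\ell_i$ and $A_i=i+\ell_i+1$.

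For each root, $\langle\alpha,x_0\rangle\neq0$. Also $\langle\alpha,v_j\rangle\langle\alpha,x_0\rangle\geq0$, since otherwise the reflection of $v_j$ in $\alpha^\perp$ would be closer to $x_0$. Thus there is no cancellation in $\langle\alpha,\sum\zeta_jv_j\rangle$ when all $\zeta_j>0$.

Given nonnegative integers $(k_i)_{i\in I}$, put $R_j=\prod_{i\in I,\,i\geq j}2^{k_i}$ and let $B=\{\sum\zeta_jv_j:R_j\leq\zeta_j<2R_j\}$. Different tuples give disjoint boxes. By the last paragraph and \eqref{eq-simplex}, on $B$ we have
\[
\Pi\asymp2^{\sum\ell_ik_i},\qquad|r_Q|\asymp2^{-\sum(i+1)k_i},\qquad\operatorname{vol}B\asymp2^{\sum ik_i}.
\]
For a small fixed $\varepsilon>0$, choose the $k_i$ with $i\neq m$ freely in $[0,\varepsilon\log s]$. Then choose $k_m$ so that $2^{\sum A_ik_i}\asymp s$. Now $\Delta\geq2^{k_m}$ is at least a fixed positive power of $s$, while $|r_Q|\gtrsim1/s$. So the error in \eqref{eq-cone} is negligible. By \eqref{eq-box}, each box contributes $\gtrsim2^{\sum E_ik_i}\asymp s^p$, and there are $\gtrsim(\log s)^b$ boxes. Together with \eqref{eq-lower}, this shows that under either hypothesis of part iv,
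\begin{equation}\label{eq-lowerlog}
\cN(sF)\gtrsim s^p(\log s)^b .
\end{equation}

\subsection{Counting Eigenvalues of Each Sign}

Write $\tilde N(s)=\sum_j\Theta(s|\lambda_j|)=\int_0^\infty N(s/x)\Theta'(x)\,dx$. We have $N\leq\tilde N$, and $N$ vanishes near $0$. So \eqref{eq-transfer} and \eqref{eq-upper} give $N(s)\lesssim s^p\log^b(2+s)$ for all $s>0$. Insert this bound in the integral outside $[1/R,R]$. Since $\frac14<p<2$, there are $C,\varepsilon>0$ with
\[
\tilde N(s)\leq R^{1/4}N(Rs)+CR^{-\varepsilon}s^p(\log s)^b\qquad(R,s\geq2).
\]
Taking $R$ to be a large power of $\log s$ and using \eqref{eq-lower} gives the lower bound of part iii for $N$. Taking $R$ to be a large constant and using \eqref{eq-lowerlog} gives that of part iv. Moreover, $\int_0^\infty\tilde N(s)s^{-p-1}ds$ is a finite constant times $\sum|\lambda_j|^p$, so this sum diverges by \eqref{eq-lower}.

It remains to separate the signs. Write $N_\pm(s;X)$ for the counting functions of a compact self-adjoint operator $X$. By the min-max principle, compression to a subspace does not increase them, and
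\[
N_\pm(s/k;X_1+\dots+X_k)\leq\textstyle\sum_iN_\pm(s;X_i).
\]
Let $M_0$ be convolution with a smooth, real, inversion-invariant class function that agrees with $\mu$ near $e$. Smoothness gives $N(s;M_0)\lesssim s^{1/4}$. Partition $G$ into finitely many measurable sets of small diameter, and let $H_i$ be multiplication by their indicators. Then $H_iMH_i=H_iM_0H_i$. For $i<j$, consider
\[
X_{ij}=H_iMH_j+H_jMH_i=(H_i+H_j)M(H_i+H_j)-H_iM_0H_i-H_jM_0H_j .
\]
Conjugation by $1-2H_i$ sends $X_{ij}$ to $-X_{ij}$, so its spectrum is symmetric. For either sign, it follows that $N(s/3;X_{ij})\leq2N_\pm(s)+O(s^{1/4})$. Since $M=\sum_iH_iM_0H_i+\sum_{i<j}X_{ij}$, we conclude that
\[
N(s/C)\lesssim N_\pm(s)+s^{1/4}
\]
for some $C$. Both lower bounds therefore pass to $N_\pm$. So does the divergence at $q=p$, because $\sum_{\pm\lambda_j>0}|\lambda_j|^q=q\int_0^\infty N_\pm(s)s^{-q-1}ds$. Convergence for $q>p$ follows from the upper bound. This completes the proof of Theorem \ref{thm-main}. \qed

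\section{MDS with geodesic distance on simple groups}
\label{sect-geodesic}

We now compute $p$ and $b$ whenever the Lie algebra of $G$ is simple, and then find all the eigenvalues for $SU(n)$.

\subsection{The order of the eigenvalues}

It is convenient to use
\[
\kappa_Q=\frac{E_Q}{m_Q+2\nu_Q+2},\qquad\text{for which}\quad p_Q=\frac{2\kappa_Q}{1+\kappa_Q}.
\]
Let $\theta$ be the highest root and $h^\vee=1+\langle\rho,\theta^\vee\rangle$ the dual Coxeter number.

\begin{theorem}\label{thm-simple}
Let $G$ be a compact connected simple Lie group, and take $\kappa$ and $b$ from Table \ref{tab-simple}. As $j\to\infty$, the $j$th positive and the $j$th negative eigenvalue of $M$ both have absolute value
\[
\asymp\big(j^{-1}\log^bj\big)^{(1+\kappa)/(2\kappa)} .
\]
The strain with $k$ coordinates is $\asymp k^{-1/\kappa}(\log k)^{b(1+1/\kappa)}$.
\end{theorem}

\begin{table}[ht]
\caption{The invariants $\kappa$ and $b$ for all compact connected simple Lie groups.}
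\label{tab-simple}
\centering
$\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|c|c|}
\hline
\text{group}&\kappa&b\\ \hline
\text{simply connected}&(4h^\vee-5)/5&0\\
SU(n)/\Z_k,\ 3\mid k&(n^2+3)/6&0\\
SU(n)/\Z_k,\ \gcd(k,6)=2&(n^2+2)/6&2\text{ if }n=k=4,\text{ else }0\\
SU(n)/\Z_k,\ \gcd(k,6)=1,\ k>1&(n^2+3-n^2/k^2)/6&0\\
SO(n),\ n\geq5&(2n-3)/3&0\\
Sp(n)/\Z_2\ \text{(rank }n)&(n^2+n+1)/3&0\\
\text{half-spin of even rank }n\geq4;\ \ PSO(2n),\ n\geq7&(n^2-n+1)/3&0\\
PSO(2n),\ n=4,5,6&(n^2+n)/4&1\text{ if }n=4,\text{ else }0\\
E_6/\Z_3&25/2&0\\
E_7/\Z_2&55/3&0\\ \hline
\end{array}$
\end{table}

\begin{proof}
For a subspace $U$, let $E(U)$ be $\dim U$ plus the number of roots not orthogonal to $U$, so that $E_Q=E(U_Q)$. In an irreducible root system, the roots not orthogonal to a given nonzero vector span $\ft$. Indeed, every root lies in their span or is orthogonal to it. Hence for nonzero $U,U'$ some root is orthogonal to neither, and
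\begin{equation}\label{eq-subadd}
E(U+U')<E(U)+E(U').
\end{equation}

Let $\cA=\{x\text{ dominant}:\langle\theta,x\rangle\leq1\}$ be the fundamental alcove. The points of $\Lambda\cap\cA$ are vertices of this simplex, namely $0$ and the minuscule fundamental coweights that lie in $\Lambda$. Denote the latter by $\varpi_j$, $j\in J_G$. The set $J_G$ is empty exactly when $G$ is simply connected.

Take a face $Q$ with $m\geq1$ and a generic $x\in Q^\circ$. Acting by $\Lambda$ and $W$, we may assume that $0\in P_Q$ and that $x$ is dominant. Then $x\in\cA$, because $|x|\leq|x-\theta^\vee|$. Let $W_x$ be generated by the reflections in the walls of $\cA$ through $x$. This group preserves $P_Q$, and its root system is $\pm\Phi_Q$.

If $v\in P_Q$ lies strictly beyond a wall of $\cA$, that wall contains $x$, since otherwise reflection would bring $v$ closer to $x$. The reflection does bring $v$ closer to any fixed interior point of $\cA$. Repeating it, we reach $\cA$. Thus
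\[
P_Q=W_xS,\qquad S=P_Q\cap\cA=\{0\}\cup\{\varpi_j:j\in J\}
\]
for some $J\subseteq J_G$.

\emph{Case $J=\emptyset$.} Only the irreducible factor of $W_x$ containing the reflection in the wall $\langle\theta,\cdot\rangle=1$ moves $0$. So $U_Q$ is the span of the roots of this factor, and it is spanned by $m$ conjugates of $\theta$. Counting the simple roots of the factor and the sums of adjacent ones gives $\nu\geq2m-1$. Therefore $m+2\nu+2\geq5m$.

Every positive root other than $\theta$ pairs with $\theta^\vee$ to $0$ or $1$. Since $\langle2\rho,\theta^\vee\rangle=2h^\vee-2$, we get $E(\mathbb R\theta)=4h^\vee-5$. Hence $\kappa_Q=(4h^\vee-5)/5$ when $m=1$, and by \eqref{eq-subadd} $\kappa_Q$ is strictly smaller when $m\geq2$. For simply connected $G$, the extremal faces are therefore the facets, which gives the first row of the table.

\emph{Case $J\neq\emptyset$.} Put $U_J=\spn S$. Let $G_J$ be the semisimple group whose Dynkin diagram is obtained by deleting the nodes in $J$. Then $E(U_J)=\dim G-\dim G_J$. Define
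\begin{equation}\label{eq-kappa}
\kappa_0=\max_{\emptyset\neq J\subseteq J_G}\frac{\dim G-\dim G_J}{|J|+2}.
\end{equation}

Let $U'\subseteq U_Q$ be spanned by the images of the differences $v-v'$, for $v,v'\in S$, under the linear parts of $W_x$. Each wall of $\cA$ contains a point of $S$, because $|S|\geq2$. So each generator of $W_x$ fixes a point of $U'$, and hence preserves $U'$. It follows that $U'=U_Q$. Each nonzero difference $v-v'$ pairs with all roots to $0$ or $\pm1$, so it is $W$-conjugate to some $\varpi_j$ with $j\in J_G$.

Thus $U_Q$ is the sum of $U_J$ and $r=m-|J|$ lines, each with $E\leq3\kappa_0$. Also $r\leq\nu$, because $U_Q\subseteq U_J+\spn\Phi_Q$. We obtain
\[
E_Q\leq(|J|+2+3r)\kappa_0\leq(m+2\nu+2)\kappa_0 .
\]
If $\nu>0$, one of these inequalities is strict: the first by \eqref{eq-subadd} if $r>0$, and the second if $r=0$. If $\nu=0$, then $P_Q=S$, the face is simplicial, and $\kappa_Q$ is the ratio for $J$ in \eqref{eq-kappa}.

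Every nonempty $J\subseteq J_G$ occurs in this last way. Indeed, for $v\in\Lambda\cap\cA$ the alcove $\cA-v$ is a $W$-image of $\cA$. So the barycenter of $\cA$ is equidistant from the points of $\Lambda\cap\cA$, and by the reflection argument these are its nearest lattice points. They are affinely independent, so every nonempty subset is $P(x)$ for a nearby $x$.

\emph{Evaluating \eqref{eq-kappa}.} Outside type $A$, the largest numerators for $|J|=1,2,3$, as far as these sizes occur, are
\[
\begin{array}{ll}
SO(n):\ 2n-3;&Sp(n)/\Z_2:\ n^2+n+1;\\
\text{half-spin}:\ n^2-n+1;\qquad&PSO(2n):\ n^2-n+1,\ \ n^2+n,\ \ n^2+3n-3;\\
E_6/\Z_3:\ 33,\ 50;&E_7/\Z_2:\ 55 .
\end{array}
\]
Dividing by $3,4,5$ gives the table. The only tie between different sizes is for $PSO(8)$, where $20/4=25/5$, and the corresponding sets are nested.

For $SU(n)/\Z_k$, put $q=n/k$. A set $J$ of size $m$ corresponds to a composition $k=k_0+\dots+k_m$, and the numerator is $m+n^2-q^2\sum k_i^2$. It is largest when the parts are as equal as possible. Six times the best ratio is
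\[
n^2+2-q^2\,1_{2\nmid k}\quad(m=1),\qquad n^2+3-q^2\,1_{3\nmid k}\quad(m=2,\ k\geq3).
\]
For $m\geq3$ we use $q^2\sum k_i^2\geq n^2/(m+1)$. This bounds six times the ratio by $0.9n^2+3.6$ if $m=3$. If $m\geq4$, it gives the bound $0.8n^2+6$, which is smaller because then $n\geq5$. These values lose to $m=1$ or $m=2$, except when $n=k=4$. In that case the nested sets $\{2\}\subset\{1,2\}\subset\{1,2,3\}$ all have ratio $3$. The other ties between $m=1$ and $m=2$ have $n=k\geq8$ and $\gcd(k,6)=2$. They give no chain, since three nearly equal parts cannot then refine two equal parts.

\emph{Comparing the cases.} In every row other than the first and that of $SO(n)$, we have $\kappa_0>(4h^\vee-5)/5$. This follows by substituting $h^\vee=n,\ n+1,\ 2n-2,\ 12,\ 18$ for the types $A_{n-1},C_n,D_n,E_6,E_7$. For $SO(n)$ the case $J=\emptyset$ does not occur. Its lattice is cubic, so $P_Q$ contains two points differing by a coordinate vector. That vector is not in the coroot lattice, whereas $W_x0$ is contained in it.

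Thus, when $G$ is not simply connected, the extremal faces are the simplicial faces given by the maximizers in \eqref{eq-kappa}. A whole chain can be normalized at once, by taking $0$ in all of its sets $P_Q$ and $x$ in its smallest face. So chains of extremal faces correspond to chains of maximizers, which gives the stated $b$. Theorem \ref{thm-main}(iv) applies in every row. Inverting the counting functions and summing squares finishes the proof.
\end{proof}

\subsection{The special unitary group}

Give $SU(n)$ the metric $|X|^2=\operatorname{tr}(X^*X)$. Its irreducible representations are indexed by partitions $k=(k_1\geq\dots\geq k_n=0)$. Write $|k|=\sum k_i$.

\begin{theorem}\label{thm-sun}
Let $k\neq0$ and $a=|k|/n$.
\begin{itemize}
\item[i.] If $a\notin\Z$, then
\[
\lambda_k=\frac{(-1)^{|k|+n(n+1)/2}}{n}\Big(\frac{\sin\pi a}{\pi}\Big)^{n-2}
\frac{\big(1!\,2!\cdots(n-1)!\big)^2}{\prod_{i,j=1}^n(k_i-a-i+j)} .
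\]
\item[ii.] If $a\in\Z$, put $z_i=k_i-a+n-i$. Then $\lambda_k=0$ unless $z_2,\dots,z_{n-1}$ all lie in $\{0,\dots,n-1\}$. If they do, let $u>v$ be the two remaining elements of that set. Then
\[
\lambda_k=\frac{(-1)^{n+u+v}}{n\,d_k}\Big(\frac1{(z_1-u)^2}-\frac1{(z_1-v)^2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Dividing lengths by $2\pi$ makes $\ft=\{x\in\mathbb R^n:\sum x_i=0\}$ and $\Lambda=\ft\cap\Z^n$. We restore the factor $4\pi^2$ in $c$ below. The Voronoi cell is $V=\{x\in\ft:x_i-x_j\leq1\text{ for all }i,j\}$ \cite[Chapter 21]{CS}. Its facet $x_i-x_j=1$ is the bijective projection to $\ft$ of the cube $y_i=\frac12$, $y_j=-\frac12$, $|y_l|\leq\frac12$. Dividing $V$ into pyramids over its $n(n-1)$ congruent facets shows that $|v|\operatorname{vol}(V_v)/\operatorname{vol}V=2/n$. Theorem \ref{thm-main}(ii) therefore applies with
\[
c(\xi)=-\frac1{n|\xi|^2}\sum_{i\neq j}(-1)^{\xi_i-\xi_j}\prod_{l\neq i,j}\frac{\sin\pi\xi_l}{\pi\xi_l},
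\]
where a factor with $\xi_l=0$ equals $1$. We need this at $\xi_i=k_i-a-i+w(i)$ for $w\in S_n$.

Suppose $a\notin\Z$. The integers $\xi_l+a$ sum to $|k|$, and $\sin\pi\xi_l=-(-1)^{\xi_l+a}\sin\pi a$. Since $\sum_{i\neq j}\xi_i\xi_j=-|\xi|^2$, the sum collapses to
\[
c(\xi)=\frac{(-1)^{n+|k|}}{n}\Big(\frac{\sin\pi a}{\pi}\Big)^{n-2}\frac1{\xi_1\cdots\xi_n}.
\]
With $x_i=k_i-a-i$, the alternating sum over $w$ is Cauchy's determinant
\[
\det\Big(\frac1{x_i+j}\Big)=\frac{\prod_{i<j}(x_j-x_i)(j-i)}{\prod_{i,j}(x_i+j)} .
\]
Dividing by $d_k=\prod_{i<j}(x_i-x_j)/(j-i)$ proves part i.

Suppose $a\in\Z$. Then $\xi$ is a nonzero integer vector with sum zero. We have $c(\xi)=0$ unless $\xi$ has exactly two nonzero entries $r,-r$, in which case $c(\xi)=-1/(nr^2)$. Our arguments are $\xi=z-y$, where $y$ runs over the rearrangements of $(n-1,\dots,0)$. As $z_1\geq n$ and $z_n<0$, the first and last entries of $\xi$ are nonzero. A contribution therefore requires $y_i=z_i$ for $1<i<n$. This leaves $(y_1,y_n)=(u,v)$, with sign $(-1)^{n-1-u+v}$, and $(y_1,y_n)=(v,u)$, with the opposite sign. Part ii follows.
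\end{proof}

\section{Examples}
\label{sect-examples}

\begin{example}
Table \ref{tab-su3} lists some values from Theorem \ref{thm-sun} for $SU(3)$. Dual representations have equal eigenvalues. The defining representation and its dual supply $18$ Euclidean coordinates, which are proportional to the real and imaginary parts of the matrix entries.
\end{example}

\begin{table}[ht]
\caption{MDS eigenvalues of some small representations of $SU(3)$.}
\label{tab-su3}
\centering
$\begin{array}{|c|c|c|}
\hline
\text{partition}&\text{eigenvalue}&\text{principal directions}\\ \hline
(1,0,0)&\approx0.4037&9\\
(2,1,0)&-1/27&64\\
(2,0,0)&\approx-0.0323&36\\
(3,1,0)&\approx0.0073&225\\
(3,0,0)&1/216&100\\ \hline
\end{array}$
\end{table}

\begin{example}
When $b=0$, the number of coordinates needed to bring the strain below $\varepsilon$ has order $\varepsilon^{-\kappa}$. For $E_8$ we have $\kappa=23$. For $SU(n)$ we have $\kappa=(4n-5)/5$, while for the locally isometric group $SU(n)/\Z_n$ the exponent is about $n^2/6$. Discarding a global phase thus changes the exponent from linear to quadratic in $n$.
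\end{example}

\begin{example}
On a flat torus $p_Q=m/(m+1)$. So $b=0$, and the eigenvalues of each sign have order $j^{-1-1/m}$, where $m$ is the largest codimension of an essential face. For a rectangular lattice, $h_Q$ is a sum of functions of one coordinate. Only the facets are essential, and we recover the rate $j^{-2}$ found for products of circles in \cite{KST,LM}. Every other planar lattice has simplicial Voronoi vertices, and the rate is $j^{-3/2}$.
\end{example}

\section{Conclusion}
\label{sect-conclusion}

On a compact Lie group, the number of frequencies that matter for MDS is controlled by the position of the Voronoi faces relative to the roots. This determines the decay exponent for every bi-invariant Riemannian metric and the order of the eigenvalues for every simple group. Among simple groups, logarithmic factors occur only for $SU(4)/\Z_4$ and $PSO(8)$.

For non-simple groups outside the scope of Theorem \ref{thm-main}(iv), we have not determined the power of the logarithm. It would also be of interest to extend the method to compact symmetric spaces of higher rank.

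\begin{thebibliography}{99}
\bibitem{ABK} H. Adams, M. Blumstein, and L. Kassab, \emph{Multidimensional scaling on metric measure spaces}, Rocky Mountain J. Math. 50 (2020), 397--413.
\bibitem{BR} P. Baldi and M. Rossi, \emph{On L\'evy's Brownian motion indexed by the elements of compact groups}, arXiv:1310.0701.
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation spaces}, Springer, 1976.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, \emph{Estimates of singular numbers of integral operators}, Russian Math. Surveys 32 (1977), 15--89.
\bibitem{BK} M. Blumstein and H. Kvinge, \emph{Multi-dimensional scaling on groups}, arXiv:1812.03362.
\bibitem{Bou} N. Bourbaki, \emph{Lie groups and Lie algebras, Chapters 4--6}, Springer, 2002.
\bibitem{Bri} M. Brion, \emph{Points entiers dans les poly\`edres convexes}, Ann. Sci. \'Ecole Norm. Sup. 21 (1988), 653--663.
\bibitem{BtD} T. Br\"ocker and T. tom Dieck, \emph{Representations of compact Lie groups}, Springer, 1985.
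\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere packings, lattices and groups}, 3rd ed., Springer, 1999.
\bibitem{Dia} P. Diaconis, \emph{Group representations in probability and statistics}, Institute of Mathematical Statistics, 1988.
\bibitem{Hor} L. H\"ormander, \emph{The analysis of linear partial differential operators I}, Springer, 1983.
\bibitem{KST} A. Kroshnin, E. Stepanov, and D. Trevisan, \emph{Infinite multidimensional scaling for metric measure spaces}, ESAIM Control Optim. Calc. Var. 28 (2022), article 58.
\bibitem{LM} S. Lim and F. M\'emoli, \emph{Classical multidimensional scaling on metric measure spaces}, arXiv:2201.09385.
\bibitem{MS} T. Ma and E. Stepanov, \emph{On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces}, Inf. Inference 14 (2025), iaae038.
\bibitem{Mel} P.-L. M\'eliot, \emph{Asymptotic representation theory and the spectrum of a random geometric graph on a compact Lie group}, arXiv:1802.10071.
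\bibitem{Zhou} Y. Zhou, \emph{Distance energies and negative type of flat tori}, arXiv:2609.05622.
\end{thebibliography}

\end{document}
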